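# The Computational Cost of Router Learning in Mixture-of-Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the experts of a mixture-of-experts (MoE) model are given, a linear router can be learned at a polynomial statistical rate, but the general-purpose estimators that attain it require non-convex search. We determine what efficient estimators can achieve in the most favorable case, where some linear router selects a pointwise best expert everywhere. The answer is governed by the smoothness of the noise density. For two experts and any symmetric noise law, the running time needed to approach the oracle risk is characterized, up to polynomial factors and a constant rescaling, by a one-dimensional deconvolution modulus. The upper bound holds for arbitrary inputs and bounded experts. The lower bound holds for all algorithms and all predictors, assuming subexponential hardness of learning with errors. Under Laplace noise, routing is learnable in polynomial time. Under Gaussian noise, the optimal polynomial-time excess risk is of order $(\log\log n/\log n)^2$ when the dimension $d$ is a small power of the sample size $n$, although least squares attains $\sqrt{d/n}$. The contrast between the two laws persists with many experts, even in a correctly specified model with uniform inputs.

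## 1 Introduction

Sparse MoE architectures use a router to decide which experts process each input (Jacobs et al., 1991; Shazeer et al., 2017; Fedus et al., 2022). Their usefulness rests on two premises: different experts are accurate on different regions, and the router can find those regions from data. This paper studies the computational cost of the second task.

He et al. (2026) recently isolated this task by treating the experts as plug-in predictors. They describe specialization through the *performance-induced partition*, which assigns each input to the expert closest to the regression function. They also prove oracle inequalities whose router-learning term is of order $Md/n$, up to logarithms, for $M$ experts. The noise in their model has a known shape, and Gaussian and double-exponential errors lead to the same rates. Ghosh et al. (2026) obtain related bounds for least squares. The first estimator aggregates over a net of exponential size, and the second minimizes a non-convex criterion. He et al. list computational constraints among their open questions.

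Efficient methods for MoE models typically assume Gaussian inputs and parametric experts, as in Makkuva et al. (2019). The closest distribution-free results concern halfspaces with Massart label noise. If labels are flipped with probability at most $\eta<1/2$, classification error $\eta+\epsilon$ is attainable in polynomial time (Diakonikolas et al., 2019, 2021). The optimal error is out of reach for statistical queries (Nasser and Tiegel, 2022), and for all algorithms under lattice assumptions (Diakonikolas et al., 2022). These results do not settle router learning. Recording which of two experts is closer to the response gives flip probabilities up to $1/2$, where the guarantee is vacuous, and the hard instances do not have additive noise of a prescribed law. For single-index models, Defilippis et al. (2026) show that additive Gaussian noise creates computational gaps that are polynomial in the noise level. The gaps found here are superpolynomial at a fixed noise level.

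We ask the following question. If the experts are known and a linear gate represents their performance-induced partition exactly, can the oracle risk be approached efficiently?

Our first contribution is an algorithm for two experts that applies to every symmetric noise law and needs no margin, norm or input-distribution condition. Its running time is polynomial in $d$ and in the reciprocal of a deconvolution modulus $\omega$. The main step converts an optimal univariate test into a transformation of the response that makes routing amenable to convex optimization.

Our second contribution is a converse. The least favorable pair for the same test yields a routing problem that is as hard as learning with errors (LWE). The two results together characterize the noise laws under which routing is learnable in polynomial time.

Our third contribution is to evaluate this characterization. Gaussian noise leads to complexity $\mathrm{poly}(d)\,(1/\epsilon)^{\Theta(1/\sqrt\epsilon)}$ for excess risk $\epsilon$, and Laplace noise to polynomial complexity. The distinction between supersmooth and ordinary smooth errors, which governs statistical rates in deconvolution (Fan, 1991), thus governs computation in router learning.

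Our final contribution concerns many experts. We give a fully polynomial algorithm under ordinary smooth noise and a performance margin. Under Gaussian noise, we show that no efficient estimator satisfies the sparse oracle inequality of He et al., whatever its leading constant.

Section 1.1 sets up the problem. Section 2 gives the characterization, Section 3 applies it to specific noise laws, and Section 4 treats many experts. Section 5 concludes, and the supplementary material contains all proofs.

**Notation.** We write $v_-=\max\{-v,0\}$, $\bar x=(x^\top,1)^\top$ and $\operatorname{sgn}(0)=+1$. The set of probability measures on an interval $I$ is $\mathcal P(I)$, and $*$ denotes convolution. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ refer to functions on $\mathbb R$, and $\|\cdot\|$ is the Euclidean norm. Constants $c,C>0$ may change between displays.

### 1.1 Mathematical formulation of router learning

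We observe $n$ independent copies of $(X,Y)$, where
$$Y=f_0(X)+\xi,\qquad X\sim P_X\text{ on }\mathbb R^d .$$
The experts $f_1,\dots,f_M$ can be evaluated at any input. The function $f_0$ and the law $P_X$ are unknown.

**Assumption 1.** The functions $f_0,\dots,f_M$ are measurable with values in $[-1,1]$. The noise $\xi$ is independent of $X$ and has a known symmetric density $h$, with variance $\sigma^2<\infty$ and characteristic function $\varphi$.

**Assumption 2.** There are $\theta_1,\dots,\theta_M\in\mathbb R^{d+1}$ such that, almost surely, every $m$ maximizing $\langle\theta_m,\bar X\rangle$ minimizes $|f_m(X)-f_0(X)|$.

Assumption 2 says that a linear Top-1 router realizes the performance-induced partition. An *instance* is a model satisfying both assumptions. The excess risk of a predictor is
$$\mathcal E(\hat f)=\|\hat f-f_0\|_{L_2(P_X)}^2-\mathbb E\min_m\{f_m(X)-f_0(X)\}^2 .$$
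A learner has *accuracy* $\epsilon$ if $\mathcal E(\hat f)\le\epsilon$ with probability at least $0.9$ on every instance. Its running time bounds both its sample size and the cost of evaluating $\hat f$. Our algorithms output a router, so $\hat f(x)=f_{\hat r(x)}(x)$. Our lower bounds allow any $\hat f$, including dense mixtures of experts.

The lower bounds use the following problem. An LWE sample in dimension $N$ is a pair $(a,b)$, with $a$ uniform on $[0,1)^N$ and
$$b=\langle a,s\rangle+e \bmod 1,\qquad e\sim\mathcal N(0,N^{-4}).$$
All samples share one uniformly drawn secret $s\in\{\pm1\}^N$. In a *null* sample, $b$ is uniform and independent of $a$.

**Assumption 3.** There is $\kappa>1/2$ such that, for all large $N$, no algorithm with running time $2^{N^\kappa}$, even a non-uniform one, distinguishes LWE samples from null samples with advantage $1/2$.

This is the binary-secret, continuous form of the subexponential LWE assumption (Regev, 2009). Brakerski et al. (2013) and Gupte et al. (2022) give reductions from the usual form. As is customary, real numbers are stored to polynomially many bits and rounding is ignored.

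## 2 Routing between two experts

Let $M=2$. The usual VC bound shows that least squares over linear routers has expected excess risk $O(\sqrt{d/n})$, with a constant depending only on $\sigma$. The shape of $h$ is irrelevant to this guarantee.

### 2.1 A deconvolution modulus

**Definition 2.1.** For $0<\epsilon<R$, let
$$\omega_R(\epsilon)=\inf\Big\{\|\nu_1*h-\nu_0*h\|_1:\ \nu_0\in\mathcal P[0,R],\ \nu_1\in\mathcal P[-R,R],\ \int v_-\,d\nu_1\ge\epsilon\Big\}.$$

Think of $v$ as the local advantage of the first expert. Under $\nu_0$ that expert is always best, while under $\nu_1$ using it everywhere has regret at least of order $\epsilon$. The modulus measures how well noisy observations separate the two cases. It involves neither covariates nor computation.

Moving mass $\epsilon/R$ from $0$ to $-R$ shows that $\omega_R(\epsilon)\le2\epsilon/R$. Also $\omega_R(\epsilon)>0$: the infimum is attained by compactness, the Fourier transform of $\nu_1-\nu_0$ is a nonzero entire function, and $\varphi\neq0$ near zero.

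### 2.2 An efficient routing procedure

The procedure first passes the response through a fixed univariate function.

**Lemma 2.2.** For $0<\eta\le1/2000$ there is a function $\psi$ with $\|\psi\|_\infty\le1/\omega_3(\eta)$ such that $c(v)=\mathbb E\psi(v+\xi)$ satisfies
$$c(v)\le0\ \text{ for }v\in[0,2],\qquad c(v)+c(-v)\ge0\ \text{ and }\ c(v)\ge v_--435\eta\ \text{ for }v\in[-2,2].$$

The first and third properties make $c$ a proxy for regret. The second makes a surrogate loss convex. We regard $\psi$ as precomputed from $h$ and $\eta$, and count an evaluation of it as one step.

**Proposition 2.3.** Let $B\ge1$ and $\eta\in(0,1)$. Let $(X,\Psi_+,\Psi_-)$ satisfy $|\Psi_\pm|\le B$, and put $c_\pm(x)=\mathbb E(\Psi_\pm\mid X=x)$. Suppose that, for some $w^*\in\mathbb R^{d+1}$, almost surely
$$c_+(X)+c_-(X)\ge0,\qquad c_s(X)\le0\ \text{ for each sign $s$ with }s\langle w^*,\bar X\rangle\ge0. \tag{2.1}$$
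With sample size and running time polynomial in $(d,B,1/\eta)$, Algorithm 1 returns $\hat g:\mathbb R^d\to\{\pm1\}$ such that $\int c_{\hat g(x)}(x)\,dP_X(x)\le3\eta$ with probability at least $1-\eta$.

> **Algorithm 1: Routing cascade**
>
> Set $I=\{1,\dots,n\}$. While $|I|>\eta n/B$, perform the following steps.
>
> (a) **Normalization.** Apply Lemma A.1 to $\{\bar X_i\}_{i\in I}$, obtaining a subspace $V$ and a map $A:V\to\mathbb R^k$. Let $I'=\{i\in I:\bar X_i\in V\}$, $z(x)=A\bar x/\|A\bar x\|$ and $z_i=z(X_i)$.
>
> (b) **Optimization.** On each facet of $[-1,1]^k$, run projected subgradient descent with the vectors $n^{-1}\sum_{i\in I'}s_i\Psi_{s_i,i}z_i$, where $s_i=\operatorname{sgn}\langle w,z_i\rangle$. Rescale each averaged iterate to unit length.
>
> (c) **Selection.** Among these $2k$ vectors $w$, both signs $s$ and all $t>0$, minimize $n^{-1}\sum_{i\in I'}\mathbf 1\{s\langle w,z_i\rangle\ge t\}(\Psi_{s,i}-\eta)$.
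>
> (d) **Update.** Append the rule "return $s$ if $\bar x\in V$ and $s\langle w,z(x)\rangle\ge t$", and remove the points it covers from $I$.
>
> **Output:** the function $\hat g$ that applies the first applicable rule, and returns $+1$ if there is none.

The scheme of minimizing a piecewise linear loss and peeling off a region is due to Diakonikolas et al. (2019), and its combination with Forster transforms to Diakonikolas et al. (2021). We adapt it to condition (2.1), which is what Lemma 2.2 supplies.

**Theorem 2.4.** There is an absolute constant $C$ such that, for every $h$, $d$ and $\epsilon\in(0,1)$, some learner for two experts has accuracy $\epsilon$ and running time at most
$$\big\{d/\omega_3(\epsilon/2000)\big\}^C .$$

Theorem 2.4 needs no smoothness of $f_0$ or of the experts, and the polynomial dependence on $d$ is the same for all noise laws.

### 2.3 A matching computational lower bound

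The next result turns any pair from Definition 2.1 into a hard routing problem.

**Proposition 2.5.** Let $\nu_0\in\mathcal P[0,1]$ and $\nu_1\in\mathcal P[-1,1]$ satisfy $\int v_-\,d\nu_1\ge60\epsilon$. Let $N$ be large and $d\ge N^{50\sqrt N}$. Consider the instances in dimension $d$ with two constant experts and with $f_0$ taking values in $\operatorname{supp}\nu_0\cup\operatorname{supp}\nu_1\cup\{1\}$. Suppose a learner with $n$ observations and running time $T$ has accuracy $\epsilon$ on these instances, and
$$(n+C_\sigma\epsilon^{-2})\,\|\nu_1*h-\nu_0*h\|_1\le1/10, \tag{2.2}$$
where $C_\sigma$ depends only on $\sigma$. Then LWE in dimension $N$ can be distinguished with advantage $1/2$ in time $(Td/\epsilon)^{O(1)}$.

The proof builds on the construction of Diakonikolas et al. (2022), which mixes periodic patterns of different spacings and removes points near their edges. Our version loses only a constant factor in $\epsilon$, as the sharp rate in Section 3 requires.

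**Theorem 2.6.** Suppose Assumption 3 holds and $\limsup_{\epsilon\to0}\log\omega_1(\epsilon)/\log\epsilon=\infty$. Then, for every $C$ and every $\alpha<1$, no learner for two experts has accuracy $\epsilon$ and running time
$$(d/\epsilon)^C\,\omega_1(60\epsilon)^{-\alpha}$$
for all $d$ and all small $\epsilon$.

The modulus $\omega_R(\epsilon)$ of $\xi$ equals the modulus $\omega_1(\epsilon/R)$ of $\xi/R$. Theorems 2.4 and 2.6 therefore give the following characterization.

**Corollary 2.7.** Under Assumption 3, the following are equivalent for a scale family of symmetric noise densities with finite variance.

(i) For each member, two-expert routing is learnable in time $\mathrm{poly}(d,1/\epsilon)$.

(ii) For each member, there is $C$ such that $\omega_1(\epsilon)\ge\epsilon^C$ for all small $\epsilon$.

## 3 The role of the noise distribution

It remains to evaluate the modulus, which is a problem in univariate approximation.

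**Proposition 3.1.** Fix $R\ge1$ and let $\epsilon\to0$.

(i) **Ordinary smooth noise.** If $|\varphi(t)|\ge c(1+|t|)^{-\beta}$ for all $t$, then $\omega_R(\epsilon)\gtrsim\epsilon^{\lceil\beta\rceil+3}$.

(ii) **Infinitely smooth noise.** If $h$ is smooth with integrable derivatives of all orders, then $\omega_R(\epsilon)=O(\epsilon^k)$ for every $k$.

(iii) **Gaussian noise.** If $h$ is Gaussian, then $\log\{1/\omega_R(\epsilon)\}\asymp\epsilon^{-1/2}\log(1/\epsilon)$.

Routing is therefore learnable in polynomial time under Laplace noise. Under Assumption 3, it is not under Gaussian, logistic or Student noise. In the Gaussian case we obtain the exact order of the best efficiently attainable risk.

**Theorem 3.2.** Let $M=2$, let $\xi\sim\mathcal N(0,\sigma^2)$ with $\sigma$ fixed, and put $\epsilon_n=(\log\log n/\log n)^2$. There are constants $c,C>0$ for which the following hold for all large $n$.

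(i) If $d\le n^c$, some polynomial-time estimator based on $n$ observations has accuracy $C\epsilon_n$.

(ii) Under Assumption 3, if $d=\lfloor n^\alpha\rfloor$ for any fixed $\alpha>0$, no polynomial-time estimator based on $n$ observations has accuracy $c\epsilon_n$.

Thus, with $d$ a small power of $n$, least squares converges at a polynomial rate while efficient estimators converge only logarithmically. Replacing the Gaussian noise by Laplace noise of the same variance restores a polynomial rate in polynomial time.

## 4 Routing among many experts

### 4.1 Efficient routing under a performance margin

Let $\operatorname{gap}(x)$ be the difference between the two smallest of the numbers $|f_m(x)-f_0(x)|$.

**Theorem 4.1.** Let $M\geq2$ be arbitrary and let $\Delta,\epsilon\in(0,1)$.

(i) Suppose $|\varphi(t)|\ge c(1+|t|)^{-\beta}$. Some learner with running time $\mathrm{poly}(d,M,1/\Delta,1/\epsilon)$ satisfies, with probability at least $0.9$,
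$$\mathcal E(\hat f)\le\epsilon+4\,\mathbb P\{\operatorname{gap}(X)<\Delta\}.$$

(ii) Suppose that, almost surely, $f_0(X)$ equals one of the $f_m(X)$ and these values are pairwise at least $\Delta$ apart. Then accuracy $\epsilon$ is attainable in time polynomial in $d$, $M$, $1/\epsilon$ and $\sup_{|t|\le2\pi/\Delta}|\varphi(t)|^{-1}$.

The response transformations used here are explicit Fourier integrals, again counted as single steps. They are analogues of the unbiased label corrections of Natarajan et al. (2013). For Gaussian noise, the last quantity in part (ii) is $\exp(2\pi^2\sigma^2/\Delta^2)$.

**Remark 4.2.** Some restriction on ties is needed when $M$ grows. With constant experts $1,0,\dots,0$, the problem contains learning an intersection of $M-1$ halfspaces, which is cryptographically hard even without noise (Klivans and Sherstov, 2009).

### 4.2 Hardness in a correctly specified model

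Theorem 2.6 concerns oracle inequalities with leading constant one. To exclude larger constants, we now give hard instances whose oracle risk is zero.

**Theorem 4.3.** Let $\xi\sim\mathcal N(0,1)$, let $X$ be uniform on $[-1/2,1/2]^d$, and let $M=4d^3$. There are explicit constant experts, pairwise at least $d^{-10}/64$ apart, with the following property. Consider the instances in which $f_0$ is the output of a linear Top-1 router over these experts. Under Assumption 3, for large $d$, every learner with accuracy $d^{-8}/8$ on these instances has running time at least $2^{cd^\kappa}$.

After the scores are rescaled, these instances satisfy the conditions of the Top-$K$ oracle inequality of He et al. (2026), which gives risk $O(d^4\log(dn)/n)$. No polynomial-time estimator can match that bound, even up to a polynomial factor in $d$. With Laplace noise, the same instances are learnable in polynomial time by Theorem 4.1.

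The regression function in the proof is a staircase version of the periodic neuron, which Song et al. (2021) proved hard to learn under small adversarial noise. Our reduction has to reproduce a piecewise constant mean with distinct levels and independent Gaussian errors.

## 5 Conclusions and outlook

### 5.1 Main conclusions

Accurate experts and a perfectly aligned gating class do not by themselves make routing tractable. For two experts, an efficient learner must in effect solve a deconvolution test, and solving that test is enough. Noise laws that give the same statistical guarantee can therefore lead to polynomial or to logarithmic rates once running time is restricted.

### 5.2 Limitations and open questions

The lower bounds are conditional on Assumption 3. Those for two experts use inputs made of polynomial features, so better rates may hold for Gaussian inputs. The algorithms require a known noise law and return a cascade of gates rather than one linear gate, and their polynomial exponents are not optimized. For three or more experts under Gaussian noise, the exact dependence of the complexity on the margin remains open.

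---

# Supplementary Materials

Appendices A, B and C prove the results of Sections 2, 3 and 4, respectively.

## A Proof of Section 2

### A.1 Proof of Lemma 2.2

**Step 1: a one-sided majorant.** We use the duality between testing convex hypotheses and linear statistics, in the spirit of Donoho and Liu (1991). Write $\omega=\omega_3(\eta)$. The differences $\nu_1*h-\nu_0*h$ in Definition 2.1 form a convex subset of $L_1$ at distance $\omega$ from zero. By the Hahn–Banach theorem there is $\phi$ with $\|\phi\|_\infty\le1$ such that the continuous function $q(v)=\mathbb E\phi(v+\xi)$ satisfies $\int q\,d\nu_1-\int q\,d\nu_0\ge\omega$ for every admissible pair.

Let $\tilde q=q-\max_{[0,3]}q$ and
$$G(r)=\min\Big\{\int\tilde q\,d\nu:\ \nu\in\mathcal P[-3,3],\ \int v_-\,d\nu=r\Big\},\qquad r\in[0,3].$$
This function is convex, with $G(0)\le0$ and $G(\eta)\ge\omega$. It therefore has a subgradient $\lambda\ge\omega/\eta$ at $\eta$, and $\tilde q(v)\ge G(v_-)\ge\lambda(v_--\eta)$. Hence $u=\tilde q/\lambda+\eta$ satisfies
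$$u(v)\ge v_-\ \text{ on }[-3,3],\qquad u\le\eta\ \text{ on }[0,3]. \tag{A.1}$$
Moreover, $u(v)=\mathbb E\psi_0(v+\xi)$ for a function with $\|\psi_0\|_\infty\le2\eta/\omega+\eta$.

**Step 2: smoothing.** Let $\delta=144\eta$, and let $W$ be a sum of three independent uniform variables on $[0,\delta]$. For $v\in[-3,3-3\delta]$, put $U(v)=\mathbb Eu(v+W)=U_1(v)+U_2(v)$, where $U_1$ and $U_2$ are the contributions of $\{v+W<0\}$ and $\{v+W\ge0\}$.

The function $U_2$ is a threefold moving average of a function with values in $[0,\eta]$. Thus
$$0\le U_2\le\eta,\qquad|U_2'|\le\eta/\delta,\qquad|U_2''|\le2\eta/\delta^2. \tag{A.2}$$
The density of $W$ on $[0,\delta]$ is $r^2/(2\delta^3)$. So $U_1=0$ for $v\ge0$, and for $v\in[-\delta,0]$,
$$U_1(v)=\frac1{2\delta^3}\int_v^0(r-v)^2u(r)\,dr,\qquad U_1''(v)=\frac1{\delta^3}\int_v^0u(r)\,dr\ge\frac{2U_1(v)}{\delta^2}.$$
In particular, $U_1$ is convex and nonincreasing for $v\ge-\delta$. For $v\le-\delta$, (A.1) gives
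$$U_1(v)\ge\mathbb E(W-\delta)_-=\delta/24=6\eta. \tag{A.3}$$
Choose $v_0\in(-\delta,0)$ with $U_1(v_0)=2\eta$. Then $U(v_0)\le3\eta$, and $U_1''\ge4\eta/\delta^2$ on $[-\delta,v_0]$. Define
$$\psi(y)=\mathbb E\psi_0(y+v_0+W)-U(v_0),\qquad\text{so that}\qquad c(v)=U(v_0+v)-U(v_0).$$
Since $\omega\le2$, we have $\|\psi\|_\infty\le2\eta/\omega+4\eta\le1/\omega$.

**Step 3: the three properties.** Let $v\in[0,2]$. Convexity and $U_1(v_0+\delta)=0$ give $U_1(v_0+v)-U_1(v_0)\le-2\eta\min\{1,v/\delta\}$. By (A.2), the corresponding increment of $U_2$ is at most $\eta\min\{1,v/\delta\}$. Hence $c(v)\le0$.

If $v_0-v\ge-\delta$, then
$$c(v)+c(-v)=\int_{-v}^v(v-|r|)\,U''(v_0+r)\,dr\ \ge\ \frac{v^2}2\cdot\frac{4\eta}{\delta^2}-v^2\cdot\frac{2\eta}{\delta^2}=0.$$
Otherwise (A.3) gives $U(v_0-v)\ge2U(v_0)$, and the same conclusion follows from $U\ge0$.

Finally, $U(v_0+v)\ge v_--3\delta$ for $v\in[-2,2]$, so $c(v)\ge v_--435\eta$. ∎

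### A.2 Proof of Proposition 2.3

We use the Forster decomposition theorem of Diakonikolas et al. (2023).

**Lemma A.1.** Given $m$ nonzero vectors in $\mathbb R^p$, a randomized polynomial-time algorithm finds, with high probability, a subspace $V$ of dimension $k\ge1$ containing at least $mk/p$ of them, and an invertible linear map $A:V\to\mathbb R^k$, with the following property. The vectors $Ax/\|Ax\|$, for the given points $x\in V$, have empirical second-moment matrix at least $I_k/(2k)$.

The output can be checked, so repetition makes the total failure probability at most $\eta/2$. Set
$$p=d+1,\qquad\gamma=\frac{\eta^2}{2Bp^2},\qquad\zeta=\frac{\gamma}{32\sqrt p},\qquad L=\lceil16B/\gamma\rceil.$$

**Uniform convergence.** Call a set of the form $\{x:\bar x\in V,\ \langle w,A\bar x\rangle\ge t\|A\bar x\|\}$ a *cap*. Caps are defined by $O(p)$ polynomial conditions of bounded degree in $O(p^2)$ parameters, so their VC dimension is polynomial in $p$ (Goldberg and Jerrum, 1995). Let $\mathcal G$ consist of the sets defined by decision lists of at most $L+2$ caps or complements of caps. By Sauer's lemma, its VC dimension is polynomial in $p$ and $L$.

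Hence, for $n$ polynomial in $(d,B,1/\eta)$, the following holds with probability at least $1-\eta/2$. For all $G\in\mathcal G$ and both signs $s$, each of
$$\frac1n\sum_i\mathbf 1_G(X_i)\Psi_{s,i}\qquad\text{and}\qquad\frac1n\sum_i\mathbf 1_G(X_i)c_s(X_i) \tag{A.4}$$
is within $\zeta/2$ of $\int_Gc_s\,dP_X$. We work on this event and consider one of the first $L$ rounds.

**Optimization.** Define
$$\Phi(w)=\frac1n\sum_{i\in I'}|\langle w,z_i\rangle|\,c_{s_i}(X_i),\qquad s_i=\operatorname{sgn}\langle w,z_i\rangle.$$
As a function of $\langle w,z_i\rangle$, the $i$th term has slopes $-c_-(X_i)\le c_+(X_i)$. So $\Phi$ is convex, with subgradient $n^{-1}\sum_{i\in I'}s_ic_{s_i}(X_i)z_i$. For a unit vector $a$,
$$\langle a,z_i\rangle=\int_0^1\big(\mathbf 1\{\langle a,z_i\rangle\ge t\}-\mathbf 1\{\langle-a,z_i\rangle\ge t\}\big)\,dt.$$
Splitting the sum according to $s_i$ and using (A.4) shows that the vector in step (b) is within $4\zeta$ of this subgradient. Its norm is at most $B$.

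Define $w^\circ$ by $\langle w^\circ,Ay\rangle=\langle w^*,y\rangle$ for $y\in V$. By (2.1), $\Phi(w^\circ)\le0$, and if $w^\circ=0$ then $\Phi\le0$ everywhere. By homogeneity, the minimum of $\Phi$ on some facet is nonpositive.

A facet has diameter at most $2\sqrt p$. After $J=\lceil64pB^2/\gamma^2\rceil$ steps, the standard regret bound for projected subgradient descent shows that the averaged iterate on this facet satisfies
$$\Phi(w)\le2\sqrt p\,B/\sqrt J+8\sqrt p\,\zeta\le\gamma/2.$$
Since $\|w\|\ge1$, the bound persists after rescaling $w$ to unit length.

**Selection.** For this unit vector, Lemma A.1 gives
$$\sum_{i\in I'}|\langle w,z_i\rangle|\ge\sum_{i\in I'}\langle w,z_i\rangle^2\ge\frac{|I|}{2p^2}\ge\frac{n\gamma}\eta.$$
Therefore
$$\sum_{s=\pm1}\int_0^1\frac1n\sum_{i\in I'}\mathbf 1\{s\langle w,z_i\rangle\ge t\}\{c_s(X_i)-\eta\}\,dt=\Phi(w)-\frac\eta n\sum_{i\in I'}|\langle w,z_i\rangle|\le-\frac\gamma2.$$
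For some $s$ and $t>0$, the integrand is at most $-\gamma/4$. Let $S$ be the set of indices removed by the rule selected in step (c), and let $s$ now be its sign. By (A.4),
$$\frac1n\sum_{i\in S}\{c_s(X_i)-\eta\}\le-\frac\gamma4+2\zeta\le-\frac\gamma8. \tag{A.5}$$
Each summand is at least $-2B$, so $|S|\ge n\gamma/(16B)$. The algorithm thus stops within $L$ rounds.

By (A.5), the removed points contribute at most $\eta$ to $n^{-1}\sum_ic_{\hat g(X_i)}(X_i)$. The remaining points contribute at most $\eta$ by the stopping rule. Applying (A.4) to $\{\hat g=1\}$ and $\{\hat g=-1\}$ bounds the population cost by $2\eta+\zeta\le3\eta$. ∎

### A.3 Proof of Theorem 2.4

Let $\eta=\epsilon/2000$, and take $\psi$ and $c$ from Lemma 2.2. Suppressing the argument $X$, put
$$\rho=\frac{|f_1-f_2|}2,\qquad v=\operatorname{sgn}(f_1-f_2)\Big(f_0-\frac{f_1+f_2}2\Big),\qquad Z=\operatorname{sgn}(f_1-f_2)\Big(Y-\frac{f_1+f_2}2\Big).$$
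Then $\rho\le1$, $|v|\le2$ and $(f_2-f_0)^2-(f_1-f_0)^2=4\rho v$. By symmetry of $h$, the conditional law of $Z$ given $X$ is that of $v+\xi$.

Take $\Psi_\pm=\rho\,\psi(\pm Z)$, so that $c_\pm=\rho\,c(\pm v)$. Lemma 2.2 and Assumption 2 give (2.1) with $w^*=\theta_1-\theta_2$. Apply Proposition 2.3 with $B=1/\omega_3(\eta)$, and use expert 1 where $\hat g=1$ and expert 2 elsewhere. The pointwise regret is $4\rho(\hat gv)_-\le4c_{\hat g}+1740\eta$, so $\mathcal E\le1752\eta\le\epsilon$. Since $1/\eta\le B$, the running time has the stated form. ∎

### A.4 Proof of Proposition 2.5

Both of our reductions use the following change of frequency.

**Lemma A.2.** Let $\lambda>0$. From one LWE sample one can produce, with probability $(\lambda/\lceil\lambda\rceil)^N$, a pair $(x,b)$ with $x$ uniform on $[-1/2,1/2]^N$ and $b=\lambda\langle x,s\rangle+e\bmod1$, where $e$ is independent of $x$. A null sample yields a uniform $b$ independent of $x$.

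*Proof.* Choose uniformly a point $a'\equiv a\pmod1$ in $[-\lceil\lambda\rceil/2,\lceil\lambda\rceil/2)^N$. It is uniform on that cube, and $\langle a',s\rangle\equiv\langle a,s\rangle\pmod1$. Accept if $a'\in[-\lambda/2,\lambda/2]^N$, and return $x=a'/\lambda$. ∎

A *sample at frequency $\lambda$* means the result of repeating this step until it succeeds.

We may assume $Td/\epsilon\le2^N$, since otherwise exhaustive search over $s$ proves the claim. Put
$$t=\langle x,s\rangle,\qquad\delta=\frac1{10\sqrt N},\qquad r=\frac1N,\qquad\mathbb H=\mathbb Z+\tfrac12 .$$
We use $2^{O(N)}$ LWE samples, so conditioning all their errors on $|e|\le r/2$ changes probabilities by $o(1)$. We impose this conditioning.

**Step 1: two input distributions.** Let $I_t$ be the closed interval with endpoints $t$ and $(1-\delta)t$. Define
$$\mathcal S=\{t:\operatorname{dist}(I_t,\mathbb H)>r\},\qquad\mathcal B=\{|t|<1/\delta:\text{ an endpoint of }I_t\text{ is within }r\text{ of }\mathbb H\}.$$
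The set $\mathcal S\subset(-1/\delta,1/\delta)$ is a union of at most $2/\delta+2$ open intervals with disjoint closures. The set $\mathcal B$ is a union of $O(\sqrt N)$ intervals of length $O(1/N)$.

To draw a *positive input*, choose $\lambda$ uniformly from $[1-\delta,1]$ and take a sample at frequency $\lambda$. Keep $x$ if $|b-1/2|\le r/2$, and otherwise start again. Given $x$, the probability of keeping it is
$$\frac r{\delta|t|}\,\mathbb E\,\#\{j\in\mathbb H:j+e'\in I_t\}, \tag{A.6}$$
where $e'$ is $-e$ plus an independent uniform variable on $[-r/2,r/2]$. In particular $|e'|\le r$.

The count in (A.6) is zero on $\mathcal S$. If $|t|\ge1/\delta$, it is at least $\lfloor\delta|t|\rfloor\ge\delta|t|/2$. If $|t|<1/\delta$ and $t\notin\mathcal S\cup\mathcal B$, it is at least one. Next, $\lambda t\bmod1$ is a sum of $N\geq2$ independent uniform variables on arcs of length $\lambda$, so its density lies in $[(2\lambda-1)/\lambda^2,1/\lambda]\subset[1/2,2]$. The overall probability of keeping $x$ is thus between $r/2$ and $2r$. Hence the density $p_+$ of a positive input satisfies
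$$p_+=0\ \text{ for }t\in\mathcal S,\qquad p_+\ge1/4\ \text{ for }t\notin\mathcal S\cup\mathcal B. \tag{A.7}$$

To draw a *negative input*, take samples at frequency 1 until $b$ is at distance more than $r$ from $\mathcal B$ modulo 1. The excluded part of the circle has measure $o(1)$. The resulting density $p_-$ is at most 2, vanishes for $t\in\mathcal B$, and is at least 1 outside a set of volume $o(1)$.

For uniform $x$, the variable $t\bmod1$ is uniform and $\operatorname{Var}(t)=N/12$. The set $\mathcal S$ contains every $t$ with $|t|\le\sqrt N$ and $\operatorname{dist}(t,\mathbb Z)\le0.35$, an event of probability at least $0.7-1/12$. Thus, for large $N$,
$$p_-\le2,\qquad p_-=0\ \text{ for }t\in\mathcal B,\qquad\int_{t\in\mathcal S}p_-\,dx\ge1/2. \tag{A.8}$$
Either kind of input requires on average at most $2N(1-\delta)^{-N}\le d$ LWE samples. With null samples, both kinds are uniform on the cube.

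**Step 2: responses.** Replace each $\nu_i$ by its equal mixture with the point mass at 1. This preserves (2.2), and now $\int v_-\,d\nu_1\ge30\epsilon$. Write $\nu_1=p\nu^-+(1-p)\nu^+$, where $\nu^-$ is carried by $[-1,0)$ and $\nu^+$ by $[0,1]$. Both $\nu_0$ and $\nu^+$ have mass at least $1/2$ at 1.

With probability $p/10$, draw a negative input and, independently, $Y\sim\nu^-*h$. Otherwise draw a positive input and $Y\sim\nu^+*h$. Let $q(x)$ be the conditional probability of the first case given $x$. By (A.7) and (A.8), $q=1$ for $t\in\mathcal S$ and $q\le p$ for $t\notin\mathcal S$. In the latter case,
$$q\nu^-+(1-q)\nu^+=(q/p)\,\nu_1+(1-q/p)\,\nu^+ .$$
Consider the ideal model $Y=V+\xi$, where $V$ has conditional law
$$\nu_x=\begin{cases}\nu^-,&t\in\mathcal S,\\ (q/p)\,\nu_0+(1-q/p)\,\nu^+,&t\notin\mathcal S.\end{cases}$$
Let $n'=\lfloor C_\sigma\epsilon^{-2}\rfloor$. By (2.2), $n+n'$ simulated observations are within total variation $0.05$ of ideal ones. In the ideal model, $V<0$ exactly when $t\in\mathcal S$, and
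$$\mathbb EV_-\ge\frac p{20}\cdot\frac{30\epsilon}p=\frac{3\epsilon}2. \tag{A.9}$$
With null samples, the same replacement gives an ideal model in which $V\sim0.1\nu_0+0.9\nu^+$ is independent of $x$. Let $\mu\in[1/2,1]$ be the mean of this law, and take the experts $f_1\equiv\mu$ and $f_2\equiv-\mu$.

**Step 3: a routing instance.** Let $X$ list all monomials in $x$ of degree at most $4/\delta+4$, followed by an independent uniform variable $U$ on $[0,1]$, and padded with zeros to dimension $d$. This is possible because $d\ge N^{50\sqrt N}$. The monic polynomial in $t$ whose roots are the endpoints of $\mathcal S$ is a linear function of $X$. Almost surely it is negative for $t\in\mathcal S$ and positive otherwise.

To make the mean a function of $X$, let $F_x^{-1}$ be the quantile function of $\nu_x$. Draw independent uniform variables $u_1,\dots,u_J$ and set $f_0(X)=F_x^{-1}(u_{\lceil JU\rceil})$. Almost every realization is an instance of the kind in the proposition. Averaged over the $u_j$, the law of $n+n'$ observations is within total variation $(n+n')^2/J$ of the ideal one. Also $\int(f_0)_-\,dP_X\to\mathbb EV_-$ in probability as $J\to\infty$. The parameter $J$ appears only in the analysis, so we let it tend to infinity.

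**Step 4: the distinguisher.** Run the learner on $n$ simulated observations, enforcing its time limit, and clip $\hat f$ to $[-1,1]$. On $n'$ further observations, compute the average $D$ of $\{Y-\hat f(X)\}^2-(Y-\mu)^2$. Report "LWE" if $D\le-\epsilon$. For $C_\sigma$ large, Chebyshev's inequality puts $D$ within $\epsilon/2$ of its conditional mean with probability $0.99$.

In the ideal null model this mean is nonnegative, since $\mathbb E(Y\mid X)=\mu$. On an instance from Step 3 it equals
$$\mathcal E(\hat f)-4\mu\int(f_0)_-\,dP_X .$$
By (A.9), this is at most $-2\epsilon+o_J(1)$ whenever the learner succeeds.

Abort after $100d(n+n')$ LWE samples, which happens with probability at most $0.01$. The procedure reports "LWE" with probability at least $0.83-o(1)$ on LWE samples and at most $0.06$ on null samples. The responses and the choices between positive and negative inputs do not depend on the LWE data, so they can be fixed non-uniformly without reducing the advantage. The running time is $(Td/\epsilon)^{O(1)}$. ∎

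### A.5 Proof of Theorem 2.6

Suppose such a learner exists. Choose a sequence $\epsilon\to0$ along which $L=\log\{1/\omega_1(60\epsilon)\}$ satisfies $L/\log(1/\epsilon)\to\infty$. Fix $b\in(1/\kappa,2)$, and set $N=\lceil L^b\rceil$ and $d=\lceil N^{50\sqrt N}\rceil=e^{o(L)}$.

Then $n\le T\le e^{(\alpha+o(1))L}$, so (2.2) eventually holds for a pair attaining $\omega_1(60\epsilon)$. Proposition 2.5 distinguishes LWE in time $e^{O(L)}\le2^{N^\kappa}$ for infinitely many $N$, contradicting Assumption 3. ∎

## B Proof of Section 3

### B.1 Proof of Proposition 3.1

**For part (i),** let $j=\lceil\beta\rceil+2$. For smooth, compactly supported $u$, put $\tilde u(t)=\int u(v)e^{-itv}dv$ and $\psi_u(y)=(2\pi)^{-1}\int e^{ity}\,\tilde u(t)/\varphi(t)\,dt$. Fourier inversion and the bound $|\tilde u(t)|\le\min\{\|u\|_1,\|u^{(j)}\|_1|t|^{-j}\}$ give
$$\mathbb E\psi_u(v+\xi)=u(v),\qquad\|\psi_u\|_\infty\le C(\|u\|_1+\|u^{(j)}\|_1). \tag{B.1}$$
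Mollify $v_-$ at scale $\epsilon/4$ and cut it off outside $[-R,R]$. The resulting $u$ satisfies $|u-v_-|\le\epsilon/4$ on $[-R,R]$ and $\|\psi_u\|_\infty\le C\epsilon^{-j}$. For every admissible pair,
$$\epsilon/2\le\int u\,d(\nu_1-\nu_0)\le C\epsilon^{-j}\,\|\nu_1*h-\nu_0*h\|_1 .$$

**For part (ii),** we match moments using the Chebyshev polynomial $T_k$, a device familiar from Wu and Yang (2019). Let $\Delta=2\epsilon$ and suppose $18k^2\epsilon\le1$. Let $v_0,\dots,v_k$ be the extremal points of $T_k$, mapped affinely to $[\Delta,(8k^2+1)\Delta]$. Lagrange interpolation gives $Q(-\Delta)=\sum_j\lambda_jQ(v_j)$ for every polynomial $Q$ of degree at most $k$. The $\lambda_j$ sum to one and alternate in sign, so
$$\sum_j|\lambda_j|=T_k\Big(1+\frac1{2k^2}\Big)\le\cosh1<2.$$
The sum $S$ of the positive $\lambda_j$ is therefore at most $3/2$.

Let $\nu_0$ put mass $\lambda_j/S$ at each $v_j$ with $\lambda_j>0$. Let $\nu_1$ put mass $1/S$ at $-\Delta$ and mass $|\lambda_j|/S$ at each remaining $v_j$. These probability measures have the same first $k$ moments, are supported in $[-18k^2\epsilon,18k^2\epsilon]$, and satisfy $\int v_-\,d\nu_1\ge\epsilon$. Taylor's formula in $L_1$ gives
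$$\omega_R(\epsilon)\le\frac{2\|h^{(k+1)}\|_1\,(18k^2\epsilon)^{k+1}}{(k+1)!}. \tag{B.2}$$
Keeping $k$ fixed proves part (ii).

**For part (iii),** the $L_2$ norms of the Hermite polynomials give $\|h^{(k)}\|_1\le\sigma^{-k}\sqrt{k!}$. Taking $k=\lfloor(18\epsilon)^{-1/2}\rfloor$ in (B.2) yields $\log\{1/\omega_R(\epsilon)\}\gtrsim\epsilon^{-1/2}\log(1/\epsilon)$.

For the converse, take $k=\lceil\sqrt{R/\epsilon}\rceil$ and $u(v)=(\epsilon/2)\,T_k(1-2v/R)^2$. Then $0\le u\le\epsilon/2$ on $[0,R]$. Since $T_k(1+y)\ge1+k^2y$ for $y\ge0$, also $u(v)\ge v_-$. Hence $\int u\,d(\nu_1-\nu_0)\ge\epsilon/2$ for every admissible pair.

Let $\xi'$ be an independent copy of $\xi$, and put $\psi(y)=\mathbb Eu(y+i\xi')$. Rotational invariance of $\xi+i\xi'$ gives $\mathbb E\psi(v+\xi)=u(v)$. The bound $|T_k(z)|\le(2|z|+1)^k$ gives $\mathbb E\psi(v+\xi)^2\le(Ck)^{2k}$ for $|v|\le R$. By the Cauchy–Schwarz inequality,
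$$\epsilon^2/4\le2(Ck)^{2k}\,\|\nu_1*h-\nu_0*h\|_1,$$
which is the matching bound. ∎

### B.2 Proof of Theorem 3.2

By Proposition 3.1(iii), for fixed $R\geq1$ and $K>0$ and all large $n$, the quantity $\log\{1/\omega_R(K\epsilon_n)\}$ lies between two constant multiples of $K^{-1/2}\log n$. The constants do not depend on $K$. Taking $K$ large and applying Theorem 2.4 proves part (i).

For part (ii), choose $c$ so small that $\omega_1(60c\epsilon_n)\le n^{-2}$. Then (2.2) holds with $\epsilon=c\epsilon_n$. Take $N=\lceil(\log n)^b\rceil$ with $1/\kappa<b<2$, so that $N^{50\sqrt N}=n^{o(1)}\le d$. By Proposition 2.5, a polynomial-time estimator with accuracy $c\epsilon_n$ would distinguish LWE in time $n^{O(1)}\le2^{N^\kappa}$, contradicting Assumption 3. ∎

## C Proof of Section 4

### C.1 Proof of Theorem 4.1

**For part (i),** let $J_m(x)$ be the open interval, possibly empty, of values strictly closer to $f_m(x)$ than to every other expert value. By mollifying an indicator, choose a smooth $u_{m,x}:\mathbb R\to[0,1]$ with three properties:

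- it is supported in $J_m(x)\cap[-2,2]$;
- it equals one at each $v\in[-1,1]$ with $(v-\Delta/2,v+\Delta/2)\subset J_m(x)$;
- it satisfies $\|u_{m,x}^{(j)}\|_1\le C\Delta^{-j}$ for $j=\lceil\beta\rceil+2$.

By (B.1), the variable $\Psi_m=\psi_{u_{m,X}}(Y)$ is bounded by $C\Delta^{-j}$ and has conditional mean $u_{m,X}(f_0(X))\geq0$. This mean vanishes unless $m$ is the unique best expert. It equals one if $m$ is best and $\operatorname{gap}(X)\ge\Delta$.

For each pair $l<m$, apply Proposition 2.3 with $\Psi_+=\Psi_m$, $\Psi_-=\Psi_l$ and $\eta=\epsilon/(6M^2)$. Condition (2.1) holds with $w^*=\theta_l-\theta_m$, because a unique best expert is the unique maximizer of the scores. Say that $l$ beats $m$ at $x$ if the resulting function equals $+1$ there, and that $m$ beats $l$ otherwise. Route $x$ to an expert that beats all others, or to expert 1 if there is none.

With probability at least $0.9$, all these runs succeed. If $\operatorname{gap}(x)\ge\Delta$ and $x$ is misrouted, then the best expert lost a comparison, and that comparison has cost one at $x$. Such points therefore have probability at most $3\eta\binom M2\le\epsilon/4$. The pointwise regret is at most 4, which proves part (i).

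**For part (ii),** let $\tau=2\pi/\Delta$. For real numbers $f_m$ that are pairwise at least $\Delta$ apart, the inequality of Montgomery and Vaughan (1974) states that
$$\int_{-\tau}^{\tau}\Big|\sum_ma_me^{if_mt}\Big|^2dt\ge\Big(2\tau-\frac{2\pi}\Delta\Big)\sum_m|a_m|^2=\tau\sum_m|a_m|^2.$$
Inverting the Gram matrix gives functions $g_m$ on $[-\tau,\tau]$ with $\int g_m(t)e^{if_lt}dt=\mathbf 1\{l=m\}$ and $\int|g_m|^2\le1/\tau$. Hence $\|g_m\|_1\le\sqrt2$.

Apply this with $f_m=f_m(X)$, and put $\Psi_m=\operatorname{Re}\int g_m(t)e^{iYt}/\varphi(t)\,dt$. This variable is bounded by $\sqrt2\sup_{|t|\le\tau}|\varphi(t)|^{-1}$, and its conditional mean is $\mathbf 1\{f_0(X)=f_m(X)\}$. The comparisons from part (i) complete the proof. ∎

### C.2 Proof of Theorem 4.3

**Step 1: the instances.** Put $N=d$, $\rho=N^{-4}$ and $\alpha=\sqrt2$. We use the bound $\operatorname{dist}(j\alpha,\mathbb Z)\ge1/(4j)$ for $j\ge1$. The experts are $f_m\equiv\rho\cos(2\pi\alpha m)$ for $1\le m\le M$. For $l\ne m$,
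$$|f_l-f_m|=2\rho\,|\sin\pi\alpha(l-m)|\,|\sin\pi\alpha(l+m)|\ge\frac\rho{4M^2}=\frac{d^{-10}}{64}.$$
For $s\in\{\pm1\}^N$, let $\tau(x)=4N^2\langle x,s\rangle+2N^3+1$. Consecutive affine scores $m\tau-m(m+1)/2$ differ by $\tau-m$, so they select $m=\lfloor\tau\rfloor\in\{1,\dots,M\}$ almost surely. Thus
$$f_0(x)=\rho\cos(2\pi\alpha\lfloor\tau(x)\rfloor).$$
Given all coordinates but one, $\tau$ is uniform on an interval of length $4N^2$. So its fractional part is uniform, and summing a geometric series gives $|\mathbb Ee^{2\pi ij\alpha\lfloor\tau\rfloor}|=O(N^{-2})$ for $j=1,2$. Hence $\operatorname{Var}f_0(X)\ge\rho^2/4$ for large $N$.

**Step 2: expansion of the likelihood.** The joint density of $(X,Y)$ is $h(y)\,\ell(y,e^{2\pi i\alpha\lfloor\tau\rfloor})$, where
$$\ell(y,z)=\exp\Big\{\frac{\rho y(z+z^{-1})}2-\frac{\rho^2(z+z^{-1})^2}8\Big\}=\sum_{j\in\mathbb Z}\ell_j(y)z^j,$$
and $\ell_j=\ell_{-j}$ is real. For $|y|\le N$, we have $|\ell|\le3$ on the circle $|z|=N^3$ and $\ell\ge1/2$ on the unit circle. Thus $|\ell_j|\le3N^{-3|j|}$ and $\ell_0\ge1/2$.

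Expanding a function of the fractional part of $\tau$ in a Fourier series gives, in $L_2$,
$$e^{2\pi ij\alpha\lfloor\tau\rfloor}=\sum_{k\in\mathbb Z}\gamma_{jk}\,e^{2\pi i(j\alpha+k)\tau},\qquad\gamma_{jk}=\int_0^1e^{-2\pi i(j\alpha+k)u}du.$$
Here $|\gamma_{jk}|=|\sin\pi j\alpha|/(\pi|j\alpha+k|)\le1$. Retaining the terms with $|j\alpha+k|\le4^N$ causes $L_2$ error $O(2^{-N})$, and the retained coefficients have absolute sum $O(N)$.

Now also discard the terms with $|j|>N$ and the region $|y|>N$. The joint density is then within $O(2^{-N})$ in $L_1$ of
$$h(y)\,\ell_0(y)\,\mathbf 1\{|y|\le N\}\Big\{1+\sum_{j,k}w_{jk}(y)\cos\big(2\pi\lambda_{jk}\langle x,s\rangle+\vartheta_{jk}(y)\big)\Big\}, \tag{C.1}$$
where $1\le j\le N$, the phases $\vartheta_{jk}$ do not depend on $s$, and
$$w_{jk}=\frac{2|\ell_j\gamma_{jk}|}{\ell_0},\qquad\sum_{j,k}w_{jk}=O(N^{-2}),\qquad\lambda_{jk}=4N^2|j\alpha+k|\ge N.$$

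**Step 3: simulation.** Let $\chi=\mathbb E\cos(2\pi e)=\exp(-2\pi^2N^{-4})$. Draw $y$ with density proportional to $h(y)\ell_0(y)\mathbf 1\{|y|\le N\}$. With probability $w_{jk}(y)/\chi$, take a sample $(x,b)$ at frequency $\lambda_{jk}$, and keep $(x,y)$ with probability $\{1+\cos(2\pi b+\vartheta_{jk})\}/2$. With the remaining probability, draw $x$ uniformly and keep $(x,y)$ with probability $1/2$. If nothing is kept, start again with a new $y$.

Given $(x,y)$, the probability of keeping the pair is half of the expression in braces in (C.1). The output therefore has density proportional to (C.1), and is within total variation $O(2^{-N})$ of the regression model. With null samples, the output $x$ is independent of $y$.

Since $\lambda_{jk}\ge N$, Lemma A.2 succeeds with probability at least $1/\mathrm e$. Given $j$, the weights over $k$ are proportional to $1/|j\alpha+k|$, so $k$ can be drawn by binary search on harmonic sums. Each observation thus costs expected time $\mathrm{poly}(N)$.

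**Step 4: the distinguisher.** Suppose a learner has accuracy $\rho^2/8=d^{-8}/8$ and running time $T\le2^{N/2}$. Run it on simulated observations and clip $\hat f$ to $[-1,1]$. Using $\mathrm{poly}(N)$ further observations, estimate
$$\mathbb E\{Y-\hat f(X)\}^2-\operatorname{Var}(Y)$$
to within $\rho^2/20$ with probability $0.99$. The total simulation error is $o(1)$.

With null samples this quantity is nonnegative. In the regression model it equals $\mathcal E(\hat f)-\operatorname{Var}f_0(X)$, which is at most $-\rho^2/8$ when the learner succeeds. Thresholding at $-\rho^2/16$, and aborting after 100 times the expected running time, distinguishes LWE with advantage above $1/2$ in time $(TN)^{O(1)}$. Assumption 3 then forces $T\ge2^{cN^\kappa}$. ∎
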